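# Minimal Gated Unit networks with a stability margin and polynomial weights need nearly logarithmic depth to fit most resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal Gated Unit (MGU) networks can be certified as Incrementally Input-to-State Stable (δISS) by bounding the norms of their recurrent weights. We show that such bounds can cause a loss of accuracy that width cannot repair. Our lower bound covers networks whose layers have a loop gain bounded away from one. These include all networks that satisfy both the δISS condition and the projection constraint of De Carli et al. For every large $T$ there is a binary test input with the following property. Every such network with at most $c\log T/(\log\log T)^2$ layers and quasi-polynomially bounded weight norms, of any width, has a Fit index of at most $o(1)$ on second-order linear resonances with decay time $T$, outside an arbitrarily small fixed fraction of the frequencies. The same holds for a dead time of $T$ steps. The depth bound is sharp up to a factor $\log\log T$. In contrast, with polynomial weights, $O(\log\log T)$ layers suffice under the δISS condition alone, and two hidden units fit the resonance if only the δISS property itself is required.

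## 1 Introduction

Gated *Recurrent Neural Networks (RNNs)* are common models in nonlinear system identification. Their use in observers and predictive controllers rests on *Incremental Input-to-State Stability (δISS)*. Sufficient conditions on the weights are known for long short-term memory networks [3] and Gated Recurrent Unit (GRU) networks [2]. De Carli et al. [1] derived one for the *Minimal Gated Unit (MGU)* [4], and proposed a training scheme that also projects a recurrent matrix onto a norm ball.

The experiments in [1] show an *accuracy-stability trade-off*. Projection markedly lowers the accuracy. On the resonant Silverbox circuit, the selected stable model has three layers of 64 units, yet on one test set its error is more than twice that of an unconstrained GRU. Experiments cannot tell whether such losses come from the optimizer, from stability itself, or from the constraints that certify it.

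Existing theory does not settle this either. Miller and Hardt [5] bound the memory of an RNN through its contraction factor, but a gate can bring this factor arbitrarily close to one. The inverse theorems of [6] exclude plants whose memory does not decay exponentially, which a damped resonance does.

The closest result is that of Ran-Milo et al. [7]. They prove that one *linear, time-invariant, real diagonal* recurrence needs exponential size or weights to produce delays or oscillations, and they leave gating open. Gated recurrences that are linear in the state have been studied on formal languages in finite precision [8, 9] and on non-commutative state tracking [10]. These arguments do not cover a stack of layers with dense, nonlinear state feedback.

### 1.1 Contributions

1. We prove a *width-independent memory bound* for MGU networks with loop gain at most a fixed $q<1$. There are two binary words, chosen before the network, on whose concatenations every such network of given depth and weight norms behaves as a memoryless block code (Theorems 1 and 2). Gates may depend on the state and may be arbitrarily slow.
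2. We deduce that, with quasi-polynomial weights, depth $(\log T)^{1-o(1)}$ is *necessary* for a non-negligible mean-square fit on a suitable test input. This holds for a dead time $T$ and for most resonances with decay time $T$ (Theorem 3). A δISS network with two units fits these resonances (Proposition 2), so the loss is due to the constraints.
3. We construct certified networks of polynomial size and weights that recover the last $T$ values of every bounded input (Theorem 4). They have $O(\log T/\log\log T)$ layers with the projection constraint, and $O(\log\log T)$ layers without it. Projection therefore raises the required depth exponentially on these tasks.

The lower bound uses polynomials with small coefficients and a high-order zero at one, as in the Prouhet–Tarry–Escott problem [11]. It also uses repeated word substitution, as in the work of Dudík and Schulman on subsequences [12]. We combine these with a Newton iteration and with estimates on shrinking complex domains, in the style of averaging theory [13].

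The constructions use fingerprints [15] and the periodic/aperiodic dichotomy behind synchronizing sets [16]. The binomial delay line and its polynomially growing time scales have counterparts in trace reconstruction [17].

### 1.2 Paper organization

Section 2 sets up the identification problem, and Section 3 defines the networks and their loop gain. Section 4 states the memory bounds, first for layers and then for networks. Section 5 derives the necessary and the sufficient depth. Section 6 discusses limitations, and Appendix A contains all proofs.

## 2 Preliminaries and problem statement

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $\sigma$ for the logistic function, and $\circ$ for the entrywise product. Scalar functions act entrywise. The constants $c,C>0$ may change from line to line. They may depend on parameters declared fixed, but never on the width.

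For a binary word $a$ and finite sequences $V_0,V_1$, we obtain $a(V_0,V_1)$ by replacing each letter $i$ of $a$ with $V_i$. A binary sequence is *normal* if every word of length $j$ occurs in it with frequency $2^{-j}$.

### 2.2 Problem statement

Inputs satisfy $u_k\in[-1,1]$, with $u_k=0$ for $k<0$. We consider two stable linear plants, the *dead time* $y^\star_k=u_{k-T}$ and the *resonance*

$$y_k^\star=\operatorname{Re}\sum_{j\ge0}\lambda^j u_{k-j},\qquad \lambda=(1-1/T)e^{\mathrm i\theta},\quad \theta\in(0,\pi).\tag{1}$$

The resonance has two states and decay time $T$. A model output $y$ is scored by the Fit index used in [1], written as a fraction and taken over a long experiment:

$$\mathrm{Fit}=\limsup_{N\to\infty}\left(1-\sqrt{\frac{\sum_{k<N}(y_k-y_k^\star)^2}{\sum_{k<N}(y^\star_k-\bar y^\star_N)^2}}\right).$$

Here $\bar y_N^\star$ is the sample mean. A perfect model scores $1$ and the best constant scores $0$. We ask how many layers a constrained MGU network needs to score appreciably above $0$.

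## 3 Minimal gated unit networks

A layer with state $h\in H=[-1,1]^n$ and input $v$, $\|v\|\le1$, performs the update

$$\begin{aligned}f&=\sigma(W_fv+R_fh+b_f),\\ g&=\tanh\big(W_gv+R_g(f\circ h)+b_g\big),\\ h^+&=(1-f)\circ h+f\circ g.\end{aligned}\tag{2}$$

The box $H$ is invariant. In a network of $L$ layers, the first layer reads $u_k$, layer $l>1$ reads the updated state $h_{k+1}^{(l-1)}$, and $y_k=W_yh^{(L)}_{k+1}+b_y$. The network has *weights bounded by* $\Gamma\ge2$ if $\|W_y\|$ and all $\|W_f\|,\|W_g\|$ are at most $\Gamma$. Widths and biases are unrestricted.

For each layer put $\bar\sigma=\sigma(\|[W_f\ R_f\ b_f]\|)$ and $\bar\phi=\tanh\|[W_g\ R_g\ b_g]\|$. The δISS condition of [1, Theorems 2 and 4] asks that every layer satisfy

$$\alpha:=\bar\sigma+\bar\sigma^2\|R_g\|+\tfrac14\|R_f\|\big(\bar\sigma\|R_g\|+\bar\phi+1\big)<1.\tag{3}$$

The projected training scheme of [1] additionally guarantees

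$$\|R_g\|\le1.\tag{4}$$

**Definition 1 (Loop gain).** A network has *loop gain at most* $q$ if every layer satisfies

$$\bar\sigma(1+\bar\phi)\|R_f\|+\big(\bar\sigma+\tfrac14\|R_f\|\big)\|R_g\|\le q.$$

We call $1-q$ a *stability margin*.

**Proposition 1.** *A network with loop gain below one is δISS. The loop gain of a layer is at most $\alpha^2$. Under (3) and (4), it is at most $0.99$.*

A stability margin does not limit the time constants of a network. Even with $R_f=R_g=0$, a nearly closed gate holds a value for as long as desired.

## 4 Memory properties of MGU networks

In this section $q\in[0,1)$ is fixed.

### 4.1 Memory of MGU layers

**Theorem 1 (Indistinguishable words for layers).** *For every integer $Z\ge Z_0(q)$ there are binary words $a,b$ of a common length $m\le\exp(C\log^2Z)$, agreeing in at most $m/Z$ positions, with the following property. For every layer with loop gain at most $q$ and all nonempty finite sequences $V_0,V_1$ of layer inputs, there is $x\in H$ such that every finite concatenation of $a(V_0,V_1)$ and $b(V_0,V_1)$ takes $x$ to a state within $2^{-Z/4}$ of $x$.*

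The starting point is that such a layer barely distinguishes $P$ repetitions of a sequence from $P+1$ repetitions. The discrepancy is only of order $1/P$, and the next layer could amplify it. We therefore construct a substitution that essentially *squares* the discrepancy between two words, and iterate it.

### 4.2 Memory of MGU networks

**Theorem 2 (Indistinguishable words for networks).** *Let $L\ge1$, $\Gamma\ge2$ and $\varepsilon,\eta\in(0,1/2]$. There are words $A,B\in\{-1,1\}^\ell$, agreeing in at most $\eta\ell$ positions, with*

$$\log\ell\le CL\log^2\Big(\frac L\eta\log\frac\Gamma\varepsilon\Big),\tag{5}$$

*and with the following property. For every network with at most $L$ layers, loop gain at most $q$ and weights bounded by $\Gamma$, there are $y^A,y^B\in\mathbb R^\ell$ such that*

$$\limsup_{k\to\infty}|y_k-\tilde y_k|\le\varepsilon$$

*for every initial state and every input that is a concatenation of $A$ and $B$. Here $\tilde y$ is the corresponding concatenation of $y^A$ and $y^B$.*

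**Remark 1.** A GRU layer replaces $f\circ h$ in (2) with $\sigma(W_rv+R_rh+b_r)\circ h$. Define its loop gain by using the parameters of this reset gate in the second term of Definition 1. If $\|R_r\|\le2$ and $\|W_r\|\le\Gamma$, then Theorems 1–3 hold for GRU networks with the same proofs.

## 5 Depth requirements of stable MGU networks

### 5.1 Necessary depth

**Theorem 3 (Shallow networks do not fit).** *Fix $q\in[0,1)$, $\beta\in(0,1)$ and $p\ge1$. There is $c>0$ such that, for every large $T$, there are an input $u\in\{-1,1\}^{\mathbb N}$ and a set $\Theta\subset(0,\pi)$ of measure at least $(1-\beta)\pi$ with the following properties. They hold for the dead time $T$ and for every resonance (1) with $\theta\in\Theta$.*

*(i) Every network with loop gain at most $q$, weights bounded by $\exp((\log T)^p)$ and*

$$L\le c\,\frac{\log T}{(\log\log T)^2}$$

*layers has $\mathrm{Fit}\le3/\log T$ on $u$, from every initial state.*

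*(ii) Every model with $\limsup_k|y_k-y^\star_k|\le1/T$ on $u$ has $\mathrm{Fit}\ge1-2/T$.*

The input is chosen before the network, so (i) also bounds the fit that training on this very input can reach. Stability alone imposes no such limit.

**Proposition 2.** *For every large $T$ and every $\theta$, there is a single-layer δISS MGU network with two units and weights bounded by $2T^3$ that matches (1) with $\limsup_k|y_k-y_k^\star|\le1/T$, for all inputs and initial states.*

### 5.2 Sufficient depth

**Theorem 4 (Certified delay lines).** *For every large $T$ and every $\varepsilon\in(0,1)$, there is an MGU network with $T+1$ outputs, at most $(T/\varepsilon)^C$ units and weights bounded by $(T/\varepsilon)^C$, such that*

$$\|y_k-(u_k,\dots,u_{k-T})\|\le\varepsilon$$

*for all inputs, all initial states and all $k\ge T^2$. It can be chosen in either of two ways:*

*(a) with $R_f=R_g=0$, hence satisfying (3) and (4), and $L\le C\log T/\log\log T$;*

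*(b) satisfying (3), with $L\le C\log\log T$.*

Truncate (1) after $\lceil3T\log T\rceil$ lags and take $\varepsilon=T^{-3}$. A linear readout of these networks then approximates the resonance within $1/T$. With Propositions 1 and 2 and Theorem 3, this gives the following comparison.

**Corollary 1.** *Take $u$ and $\theta\in\Theta$ from Theorem 3 with $q=0.99$ and $p=2$. Bound the weights by $T^{C_0}$, for a sufficiently large constant $C_0$. For large $T$, the least depth that achieves $\mathrm{Fit}\ge1/2$ on the resonance (1) is as follows.*

| Requirement | Least depth |
|---|---|
| δISS property | $1$ |
| Condition (3) | at most $C\log\log T$ |
| Conditions (3) and (4) | between $c\dfrac{\log T}{(\log\log T)^2}$ and $C\dfrac{\log T}{\log\log T}$ |

## 6 Conclusion

With a fixed stability margin and polynomial weights, no amount of width lets a shallow MGU network fit a typical lightly damped mode on our test input. Depth $(\log T)^{1-o(1)}$ is both necessary and sufficient, although two stable hidden units can do the same job.

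The bounds are asymptotic and the test input is specially designed, so they do not predict the errors on a particular benchmark. We leave open the remaining factor $\log\log T$ and the exceptional frequencies. We also prove no depth lower bound under Condition (3) without a margin.

## Appendix A: Proofs

### Proof of Proposition 1

Since $\bar\sigma\ge1/2$, a loop gain $q<1$ forces $\|R_f\|,\|R_g\|<2$. Differentiating (2) gives

$$\nabla_hh_i^+=(1-f_i)e_i+f_iK_i,\qquad K_i=(1-f_i)(g_i-h_i)R_{f,i}+\nabla_hg_i,\tag{6}$$

where $e_i$ is a coordinate vector and $R_{f,i}$ is a row of $R_f$. We have $1-f_i\le\bar\sigma$, $|g_i-h_i|\le1+\bar\phi$ and $\|\nabla_hg_i\|_1\le(\bar\sigma+\|R_f\|/4)\|R_g\|$. Hence $\|K_i\|_1\le q$. Similarly, $\|\nabla_vh_i^+\|_1\le f_i(2\Gamma+\Gamma+\Gamma/2)$.

Integrate along a segment, and let $\bar f_i\ge1-\bar\sigma$ be the mean of $f_i$ on it. Then

$$|\Delta h_i^+|\le\big(1-(1-q)\bar f_i\big)\|\Delta h\|+4\Gamma\bar f_i\|\Delta v\|.$$

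Each layer is thus a uniform contraction that is Lipschitz in its input, and a cascade of such layers is δISS. We also record the consequence

$$\|\Delta h^+\|\le\max\{\|\Delta h\|,\,X\|\Delta v\|\},\qquad X=4\Gamma/(1-q).\tag{7}$$

Next,

$$4\bar\sigma(\alpha-\bar\sigma)=\bar\sigma(1+\bar\phi)\|R_f\|+4\bar\sigma^2\big(\bar\sigma+\tfrac14\|R_f\|\big)\|R_g\|.$$

So the loop gain is at most $4\bar\sigma(\alpha-\bar\sigma)\le\alpha^2$. Assume (3) and (4). If $\bar\sigma\ge0.55$, this gives the bound $4\bar\sigma(1-\bar\sigma)\le0.99$. Otherwise $\|R_f\|\le\log(11/9)<0.21$, and Definition 1 gives a loop gain below $0.84$. ∎

### Proof of Theorem 1

Let $H_s$ be the convex set of points of $\mathbb C^n$ at distance less than $s$ from $H$, and let $\|\cdot\|_{H_s}$ be the supremum norm on it. We use Cauchy's estimate along complex lines: a holomorphic map bounded by $M$ on $H_s$ has derivative of norm at most $M/\tau$ on $H_{s-\tau}$. This estimate does not depend on $n$.

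**Step 1: a semigroup containing the layer maps.** Put $q'=(1+q)/2$, and let $r=r(q)\le1/40$ be small. In each dimension, let $\mathcal S$ be the set of holomorphic maps $G:H_r\to\mathbb C^n$ with $G(H)\subset H$ for which there are numbers $S_i>0$ such that, for all $z\in H_r$ and all $i$,

$$|G_i(z)-z_i|\le130S_i,\qquad\nabla G_i(z)=(1-t)e_i+tK.\tag{8}$$

Here $t$ and $K$ may depend on $z$ and $i$, and must satisfy

$$1-e^{-S_i}\le t\le\min\{1,130S_i\},\qquad\|K\|_1\le q'.$$

Such a map is nonexpansive, so it preserves $H_s$ for every $s\le r$. By the chain rule, $\mathcal S$ is closed under composition: the $S_i$ add and the factors $1-t$ multiply.

For fixed $v$, the map $F:h\mapsto h^+$ belongs to $\mathcal S$ with $S_i=\min_Hf_i$. Indeed, $\log f_i$ is 2-Lipschitz on $H$, so $f_i\le e^4S_i$ there. Let $z\in H_{1/20}$, and let $x$ be a nearest point of $H$. The identity

$$\sigma(t+\zeta)/\sigma(t)=\big(1+(1-\sigma(t))(e^{-\zeta}-1)\big)^{-1},$$

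used with $|\zeta|\le1/10$, gives $|f_i(z)-f_i(x)|\le f_i(x)/8$. The argument of each hyperbolic tangent then has imaginary part at most $2(9/160+1/8)<\pi/4$. Hence $g$ is holomorphic, $|g_i(z)|\le1$, and

$$|F_i(z)-z_i|\le\tfrac98\cdot2.05\,e^4S_i\le130S_i.$$

Cauchy's estimate now gives $\|\nabla F_i(z)-\nabla F_i(x)\|_1\le CrS_i$ on $H_r$, with an absolute constant $C$. For small $r$ this is at most $(1-q)f_i(x)/2$. Thus (6) yields (8) with $t=f_i(x)$.

**Step 2: repetitions.** Let $G\in\mathcal S$, $\gamma_i=(1-q)\min\{1,S_i\}/4$ and $\kappa=520/(1-q)$. By (8) and the bound $|G_i(z)-z_i|\le3$,

$$G_i\text{ is }(1-\gamma_i)\text{-Lipschitz},\qquad|G_i(z)-z_i|\le\kappa\gamma_i.\tag{9}$$

Put $d_j=\|G^{j+1}z-G^jz\|$. At a coordinate $i$ attaining $d_{j+1}$, we have $d_{j+1}\le(1-\gamma_i)d_j$ and $d_{j+1}\le\kappa\gamma_i$. So either $d_{j+1}=0$ or $1/d_{j+1}\ge1/d_j+1/\kappa$. Therefore

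$$\|G^{P+1}-G^P\|_{H_r}\le\kappa/P\qquad(P\ge1).\tag{10}$$

**Step 3: the substitution.** Let $d=Z^7$. For $c\in\{0,1\}^d$, the first $Z$ Taylor coefficients of $\sum_{j<d}c_jt^j$ at $t=1$ are integers in $[0,d^Z]$. Hence at least $2^d(d^Z+1)^{-Z}$ words share them.

Kleitman's theorem [14] states that a subset of $\{0,1\}^d$ of Hamming diameter at most $2j<d$ has at most $\sum_{i\le j}\binom di$ elements. For $2j=d-Z^5$, Hoeffding's inequality bounds this by $2^de^{-Z^3/2}$. So, for large $Z$, two of our words $c,c'$ agree in at most $d/Z^2$ positions. They satisfy

$$\sum_j(c_j-c_j')t^j=(1-t)^Z\Pi(t).$$

Division by $1-t$ replaces coefficients by partial sums. The coefficients of $\Pi$ therefore have absolute sum at most $d^{Z+1}$.

Set $\tau=r/(4Z)$ and $P=\lceil10\kappa Zd/\tau\rceil$, and define

$$\omega=0^{ZP}c^P0^{ZP},\qquad\omega'=0^{ZP}(c')^P0^{ZP}.$$

These words have length $N\le Z^C$ and agree in at most $2N/Z^2$ positions.

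**Step 4: the substitution squares the discrepancy.** For $F,G\in\mathcal S$ and a binary word $w$, let $\Phi_w$ be the composition that applies $F$ for each $0$ and $G$ for each $1$, in order. Let $E=G-F$ and $N_1=7N^2/\tau$. Suppose that $\|E\|_{H_s}\le e$, where $\tau<s\le r/2$ and $e\ge2^{-Z}$. We claim that

$$\|\Phi_\omega-\Phi_{\omega'}\|_{H_{s-\tau}}\le N_1e^2.\tag{11}$$

*Linearization.* Let $z\in H_{s-\tau}$, and let $z_j$ be its trajectory under $\omega$. Then $\|z_j-F^jz\|\le je$, and

$$\Phi_\omega(z)-F^N(z)=\sum_{j<N}\big[F^{N-1-j}\big(Fz_j+\omega_jE(z_j)\big)-F^{N-1-j}(Fz_j)\big].$$

The derivative $DF^k$ of every iterate has norm at most one and is $(2/r)$-Lipschitz on $H_{r/2}$. The map $E$ is $(e/\tau)$-Lipschitz on $H_{s-\tau}$. The sum is therefore within $3N^2e^2/\tau$ of $\sum_j\omega_jT_j(z)$, where

$$T_j(z)=DF^{N-1-j}(F^{j+1}z)\,E(F^jz).$$

The same holds for $\omega'$. It remains to bound $\sum_j(\omega_j-\omega'_j)T_j$.

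*Cancellation.* Consider holomorphic maps $Y$ labeled by an integer level $k\ge1$. Define two operators, each raising the level by one:

$$(\mathcal LY)(z)=DF(F^kz)Y(z),\qquad(\mathcal RY)(z)=Y(Fz).$$

They commute and do not increase supremum norms. Giving $E$ level one, we have $T_j=\mathcal L^{N-1-j}\mathcal R^jE$.

Let $\mathcal D=\mathcal L^P\mathcal R^P(\mathcal L-\mathcal R)$. With $x=F^Pz$ and $y=F^kx$,

$$(\mathcal DY)(z)=DF^{P+1}(y)Y(x)-DF^P(Fy)Y(Fx).$$

By (10) and Cauchy's estimate, both $DF^{P+1}(y)-DF^P(y)$ and $DF^P(y)-DF^P(Fy)$ have norm at most $2\kappa/(rP)$ when $z\in H_{r/2}$. Also $\|Fx-x\|\le\kappa/P$. For $\tau/Z<s'\le r/2$ we obtain

$$\|\mathcal DY\|_{H_{s'-\tau/Z}}\le\frac\kappa P\Big(\frac4r+\frac Z\tau\Big)\|Y\|_{H_{s'}}\le\frac1{2d}\|Y\|_{H_{s'}}.$$

Let $\tilde\Pi$ be the homogenization of $\Pi$ of degree $d-1-Z$. By construction,

$$\sum_j(\omega_j-\omega'_j)T_j=\Big(\sum_{i<P}\mathcal L^{(P-1-i)d}\mathcal R^{id}\Big)\tilde\Pi(\mathcal L,\mathcal R)\,\mathcal D^ZE.$$

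On $H_{s-\tau}$ this has norm at most $Pd^{Z+1}(2d)^{-Z}e\le Ne^2$. Adding the two linearization errors proves (11).

**Step 5: iteration.** Let $Q=\lceil4\kappa N_1\rceil$, and start from

$$a_0=0^{Q+1}(01)^{QZ^2}0^Q,\qquad b_0=0^Q(01)^{QZ^2}0^{Q+1}.$$

These words agree in a fraction at most $2/Z^2$ of their positions. By (10), $\|\Phi_{a_0}-\Phi_{b_0}\|_{H_r}\le2\kappa/Q\le1/(2N_1)$.

Put $a_{j+1}=\omega(a_j,b_j)$ and $b_{j+1}=\omega'(a_j,b_j)$. Applying (11) to the pairs $\Phi_{a_j},\Phi_{b_j}\in\mathcal S$ bounds the discrepancy after $j$ steps by $2^{-2^j}/N_1$ on $H_{r/2-j\tau}$. Stop when this bound first falls below $2^{-Z}$, which takes at most $\lceil\log_2Z\rceil$ steps.

The resulting words $a,b$ have length $m\le\exp(C\log^2Z)$, and each contains both letters. Fractions of differing positions multiply under substitution, so $a$ and $b$ agree in at most $m/Z$ positions for large $Z$. In every dimension and for all $F,G\in\mathcal S$,

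$$\|\Phi_a(x)-\Phi_b(x)\|\le2^{-Z}\qquad(x\in H).\tag{12}$$

**Step 6: slow coordinates do not accumulate the error.** Fix $i$ and put $S=S_i(F)+S_i(G)$. Let $\mu=2^{-Z/2}$. Extend $F$ by one coordinate,

$$\zeta^+=(1-\mu)\zeta+\mu\,\frac{F_i(z)-z_i}{520S},$$

and extend $G$ in the same way. By (8), the fraction has modulus at most $1/4$ and gradient of $1$-norm at most $1/2\le q'$. Both extensions thus belong to $\mathcal S$, with $S_{n+1}=\mu$.

Start from $(x,0)$ and apply $a$. Each weight $(1-\mu)^j$ with $j<m$ is within $m\mu$ of one, and the increments of $z_i$ telescope. So the final $\zeta$ is within $\mu^2m^2$ of $\mu(\Phi_a(x)_i-x_i)/(520S)$. The same holds for $b$. Applying (12) to the extended maps gives

$$|\Phi_a(x)_i-\Phi_b(x)_i|\le1560\,m^22^{-Z/2}\min\{1,S\}.$$

Since $b$ contains both letters, $S_i(\Phi_b)\ge S$. For large $Z$, the right-hand side is therefore at most $2^{-Z/4}\gamma_i(\Phi_b)$.

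Finally, let $F,G$ be the layer maps along $V_0,V_1$, and let $x\in H$ be the fixed point of the contraction $\Phi_a$. By (9) and the last bound, the ball of radius $2^{-Z/4}$ about $x$ in $H$ is invariant under both $\Phi_a$ and $\Phi_b$. ∎

### Proof of Theorem 2

Take $X$ from (7). Let $Z$ be the least integer with $Z\ge Z_0$, $Z\ge L/\eta$ and $e_0:=2^{-Z/4}\le\varepsilon X^{-2L^2}$. Starting from $A_0=1$ and $B_0=-1$, define

$$A_{l+1}=a(A_l,B_l),\qquad B_{l+1}=b(A_l,B_l).$$

The words $A=A_L$ and $B=B_L$ have length $m^L$, which gives (5). They differ in a fraction at least $(1-1/Z)^L\ge1-\eta$ of their positions.

We claim that the first $l$ layers have a state $x^{\le l}$ from which, under any concatenation of $A_l$ and $B_l$, they are within $X^{l^2}e_0$ of $x^{\le l}$ at every block boundary. The claim is empty for $l=0$.

Assume it for $l$. Let $V_0,V_1$ be the sequences fed to layer $l+1$ while the first $l$ layers process $A_l$ and $B_l$ from $x^{\le l}$. Extend $x^{\le l}$ by the state that Theorem 1 provides for $V_0,V_1$.

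Under a concatenation of $A_{l+1}$ and $B_{l+1}$, (7) shows that the true input of layer $l+1$ stays within $X^{l-1+l^2}e_0$ of the corresponding concatenation of $V_0$ and $V_1$. By (7) and Theorem 1, the deviation of this layer at the new block boundaries is at most $X^{l+l^2}e_0+e_0\le X^{(l+1)^2}e_0$. This proves the claim.

For a network with $l\le L$ layers started at $x^{\le l}$, the output during each block is thus within $\Gamma X^{l-1+l^2}e_0\le\varepsilon$ of the output that this block produces from $x^{\le l}$. Concatenating these reference outputs along $A$ and $B$ defines $y^A$ and $y^B$. By δISS, the initial state does not affect the limit superior. ∎

### Proof of Theorem 3

Apply Theorem 2 with the largest allowed $L$ and $\Gamma$, with $\varepsilon=1/T$ and with $\eta=(\log T)^{-2}$. For small $c$, (5) gives $\ell\le T^{\beta/10}$.

Let $D=(A-B)/2$. Let the $i$-th block of $u$ be $(A+B)/2+s_iD$, where $(s_i)$ is a normal sequence of signs. The plants have summable impulse responses. Long-run averages can therefore be computed as if the signs were independent and uniform, with a uniform position in the block. Write $\|\cdot\|_{\rm rms}$ for the long-run root mean square.

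Split $y^\star=\chi+\nu$, where $\nu$ is the contribution of the terms $s_iD$ from blocks before the current one. Up to a vanishing transient, $\chi$ depends only on the current block and the position in it. So does $\tilde y$, and $\nu$ is orthogonal to all such signals.

The network's root-mean-square error is thus at least $\|\nu\|_{\rm rms}-\varepsilon$. The standard deviation of $y^\star$ lies between $\|\nu\|_{\rm rms}$ and $\|\nu\|_{\rm rms}+\|\chi\|_{\rm rms}$. Hence

$$\mathrm{Fit}\le\frac{\varepsilon+\|\chi\|_{\rm rms}}{\|\nu\|_{\rm rms}},\tag{13}$$

and (ii) follows whenever $\|\nu\|_{\rm rms}\ge1/2$.

*Dead time.* Since $T\ge\ell$, we have $\|\nu\|_{\rm rms}^2\ge1-\eta$ and $\|\chi\|_{\rm rms}^2\le\eta$. Both assertions follow.

*Resonance.* Let $\hat D=\sum_{j<\ell}D_j\lambda^{\ell-1-j}$, and let $\Theta$ be the set where

$$|\hat D|\ge T^{-1/8}\quad\text{and}\quad|1-\lambda^{2\ell}|\ge T^{-1/8}.$$

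The lowest nonzero coefficient of $\hat D$ is $\pm1$. By Jensen's formula and conjugate symmetry, the mean of $\log|\hat D|$ over $\theta\in(0,\pi)$ is at least $\ell\log(1-1/T)\ge-1$. Markov's inequality for $\log(\ell/|\hat D|)\ge0$ shows that the first condition fails on a fraction at most $8(\log\ell+1)/\log T\le0.8\beta+o(1)$.

Since $|1-\lambda^{2\ell}|\ge|\sin2\ell\theta|$, the second condition fails on a fraction at most $T^{-1/8}$. So $\Theta$ has the stated measure.

On $\Theta$ we have $|1-\lambda^\ell|\ge T^{-1/8}/2$ and $|1-\lambda^2|\ge T^{-1/8}/\ell$. Thus $\|\chi\|_{\rm rms}\le\ell+\ell/|1-\lambda^\ell|\le3\ell T^{1/8}$, while for large $T$

$$\|\nu\|_{\rm rms}^2=\frac1\ell\sum_{j\ge1}\big(\operatorname{Re}(\lambda^j\hat D)\big)^2\ge\frac{|\hat D|^2}{2\ell}\Big(\frac T2-1-\frac1{|1-\lambda^2|}\Big)\ge\frac{T^{3/4}}{9\ell}.$$

This gives (ii), and (13) gives $\mathrm{Fit}\le12\ell^{3/2}T^{-1/4}\le12T^{-1/10}\le3/\log T$. ∎

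### Proof of Proposition 2

Identify $\mathbb R^2$ with $\mathbb C$. Use the constant gate $f=1-1/(4T)$, and let $R_g$ be multiplication by $(\lambda-1+f)/f^2$. Set $b_g=0$ and $W_g=(s,0)^\top$ with $s=T^{-3}$.

The Euclidean Lipschitz constant of the update is at most $1-f+|\lambda-1+f|\le1-1/(2T)$. So the network is δISS, and eventually $\|h_k\|_2=O(Ts)$. Each step then differs from $h^+=\lambda h+fsu$ by $O(T^3s^3)$, and these errors accumulate to $O(T^4s^3)$. The output $y_k=\operatorname{Re}h_{k+1}/(fs)$ has error $O(T^4s^2)=O(T^{-2})$. ∎

### Proof of Theorem 4

Here "polynomial" refers to $T/\varepsilon$. A *circuit* is a threshold circuit of constant depth, with polynomial size and polynomial integer weights. Circuits can evaluate any predicate of an integer linear form with polynomial coefficients, by enumerating its values. They are closed under Boolean operations and under quantification over polynomial ranges.

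**Step 1: logic.** Take a unit with zero recurrent weights, gate $\sigma(\Omega)$ and candidate $\tanh(\Omega z)$, where $z$ is an affine form of its input. If $|z|$ is at least inverse polynomial and $\Omega$ is a large enough polynomial, its updated state is exponentially close to $\operatorname{sign}z$, whatever its old state.

Each layer reads the updated state of the previous one. A constant number of layers therefore evaluates a circuit within one time step, and bits can be copied upward.

Likewise, a bit can switch a gate between any two of the values $0,1/M,3/4,1$, for polynomial $M$, and can switch a candidate between $\pm1$. The errors are exponentially small. The updates below are nonexpansive, so these errors remain negligible over polynomially many steps, and we omit them. All layers with zero recurrent weights satisfy (3), since $\alpha=\bar\sigma<1$.

**Step 2: reading real states.** Suppose that a circuit returns the correct bits from *any* approximations, within $2\gamma$, of $n$ real states, where $n$ and $1/\gamma$ are polynomial. Run $3n$ copies of it. Copy $j$ obtains its approximations by comparing the states with the grid $\gamma(\mathbb Z+j/(3n))$.

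Each state is closer than $\gamma/(6n)$ to at most one of these grids. At least $2n$ copies thus work with clean bits, and the others have outputs in $[-1,1]$. A majority gate gives the correct bits. It is therefore enough to decode states from approximations of inverse-polynomial accuracy.

**Step 3: stacks.** Let $D=\lfloor\log T\rfloor$. To push a bit $b=\pm1$, a unit uses gate $3/4$ and candidate $b$. At other times its gate is $0$.

If $b_1,\dots,b_i$ are the last bits pushed, newest first, the state lies within $4^{-i}$ of $3\sum_{j\le i}4^{-j}b_j$, whatever came earlier. These intervals are at least $4^{1-i}$ apart. One unit therefore stores its last $D$ bits in decodable form. Pushing at every step yields the last $D$ values of any binary signal.

**Step 4: delaying a sparse signal with gates.** Call $v_k\in\{0,1\}$ *$w$-sparse* if its ones, called pulses, are more than $w$ steps apart. We recover its last $M=Dw$ values with zero recurrent weights.

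Let $d_k$ be the time since the last pulse strictly before $k$, capped at $M$. Step 3 supplies $v_{k-1}$. A timer unit is set to $1$ when $v_{k-1}=1$, and otherwise uses gate $1/M$ and candidate $-1$. Its state $h$ satisfies $h+1=2(1-1/M)^{d_k-1}$ if $d_k<M$, and $h+1\le2(1-1/M)^{M-1}$ otherwise. Thus $d_k$ can be decoded.

At each pulse, push the unary digits of $d_k$ onto $M$ stacks. The newest pulse has age $0$ if $v_k=1$, and otherwise its age, capped at $M$, is $d_k$. Adding the stored gaps one at a time gives all pulse ages below $M$, of which there are at most $D$. Later stack entries may be arbitrary. They decode to nonnegative gaps, so they cannot bring the sum back below $M$.

**Step 5: delaying a sparse signal with recurrent weights.** For large $w$, we now recover the last $M=\lfloor w^{5/4}\rfloor$ values. Put $s=M^{-10}$ and $\rho=1-s^2$. Use a layer with $W_f=R_f=0$, $b_f=0$, and units

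$$x_0^+=\tfrac12\big(x_0+\tanh(sv)\big),\qquad x_j^+=\tfrac12\big(x_j+\tanh(\rho x_{j-1})\big),\quad1\le j\le M.$$

Here $\|R_g\|=2\rho$ and $\alpha=(1+\rho)/2<1$.

Other bits $b$ cross this layer through units $h^+=\frac12(h+\tanh(b-\rho h))$, which leave $\alpha$ unchanged. This update is increasing in $h$. After one step $|h|\le0.6$, and from then on $bh^+\ge0.05$.

Differences between trajectories of $x$ are dominated by the linear recursion $x_j^+=(x_j+x_{j-1})/2$, with $x_{-1}=0$. So the state $8M$ steps earlier has an influence of at most $2\Pr[\mathrm{Bin}(8M,\frac12)\le M]\le2e^{-2M}$. From the zero state, all entries are $O(s)$ and each step has linearization error $O(s^3)$. Hence

$$p_j:=\frac{2x_j}s=\sum_{0\le a<8M}v_{k-a}\binom aj2^{-a}+O(M^{-19}).$$

A pulse of age $a$ contributes a binomial law with mean $a/2$. By Hoeffding's inequality, all but $O(M^{-19})$ of its mass lies within $w/20$ of that mean.

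For $a<M$, let $I=\{j\ge0:|j-a/2|\le w/5\}$. By sparsity, at most one pulse has its mean within $w/4$ of $a/2$, and all others contribute negligibly to $I$. We claim that $v_{k-a}=1$ exactly when

$$\sum_{j\in I}p_j\ge1-M^{-2}\quad\text{and}\quad\Big|\sum_{j\in I}(j-a/2)p_j\Big|\le\tfrac14.$$

A pulse of age $a$ passes both tests. Conversely, the first test forces a pulse of some age $a'$ to have all but $O(M^{-2})$ of its mass in $I$. The second sum is then $(a'-a)/2+O(1/M)$, so $a'=a$. The criterion tolerates errors of $M^{-5}$ in the $p_j$, so Step 2 applies.

**Step 6: enlarging a window.** Suppose that the last $n$ values of a binary signal $(b_t)$ are available at each time. Put $w=\lfloor n/5\rfloor$, and let $Y_t$ be the last $3w$ values at time $t$. Call $t$ *periodic* if $Y_t$ has a period at most $w$.

Let $t<t'\le t+w$ be periodic, with periods $p,p'\le w$. For $j=t+1,\dots,t'$, induction gives

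$$b_j=b_{j-p'}=b_{j-p'-p}=b_{j-p}.$$

So $p$, and symmetrically $p'$, is a period of the union of the two windows. This has two consequences. First, the times $t$ such that $t-1$ is periodic and $t$ is not are more than $w$ apart. Second, a period propagates along any run of consecutive periodic times.

Choose a prime $P\in(3w^2,6w^2]$. For $\xi\in\mathbb F_P$, define the fingerprint $\psi_\xi(t)=\sum_{i<3w}b_{t-i}\xi^i\bmod P$. Circuits compute the indicators of the following polynomially many events at time $t$:

- For each $\xi,e\in\mathbb F_P$ and $b=\pm1$: the time $t$ is not periodic, $b_t=b$, $\psi_\xi(t)=e$, and $\psi_\xi(t-j)\ne e$ for $1\le j\le w$.
- For each $i<3w$: the time $t-1$ is periodic, $t$ is not, and $b_{t-1-i}=1$.

All these signals are $w$-sparse. Step 4 or Step 5 makes their last $M$ values available.

Every nonperiodic time $t$ triggers an event of the first kind. Indeed, $Y_t\ne Y_{t-j}$ for $1\le j\le w$. Each equation $\psi_\xi(t)=\psi_\xi(t-j)$ has fewer than $3w$ solutions, so some $\xi$ satisfies none of them. We thus learn which of the last $M$ times are nonperiodic, together with their bits.

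For a periodic time $t$ in this range, let $t'\le k$ be the last time such that $t,\dots,t'$ are all periodic. The window $Y_{t'}$ is either the current window or is recorded by the events of the second kind at time $t'+1$. If $p\le w$ is its least period, then $b_t$ is its entry at lag $(t'-t)\bmod p$.

These decoding rules are circuits. A constant number of layers has therefore enlarged the window from $n$ to $M$. The new window is correct whenever the old one has been correct during the last $O(M)$ steps, regardless of earlier states.

**Step 7: assembly.** Start from $n=D$, using Step 3, and repeat Step 6 until $n>T$. With Step 4, each stage multiplies $n$ by at least $\sqrt D$, which gives the depth in (a). With Step 5, each stage raises $n$ at least to the power $1.1$, which gives the depth in (b). For large $T$, the final window is correct whenever the input bits have been clean during the last $T^2$ steps.

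For real inputs, let $J=\lceil3T^2/\varepsilon\rceil$ and $\vartheta_i=-1+(2i-1)/J$ for $1\le i\le J$. The average of the bits $\operatorname{sign}(u_k-\vartheta_i)$ is within $1/J$ of $u_k$. Run one copy of the binary network on each of these signals, and average the outputs.

Each sample is closer than $1/J$ to at most one threshold. So at most $T^2$ copies have seen an unclean bit during the last $T^2$ steps. The total error is at most $(2T^2+1)/J\le\varepsilon$. ∎

## References

[1] S. De Carli, D. Previtali, M. Mazzoleni, F. Previdi. Stability properties of Minimal Gated Unit neural networks. arXiv:2603.03017, 2026.

[2] F. Bonassi, M. Farina, R. Scattolini. On the stability properties of Gated Recurrent Units neural networks. *Systems & Control Letters* 157, 2021.

[3] E. Terzi, F. Bonassi, M. Farina, R. Scattolini. Learning model predictive control with long short-term memory networks. *Int. J. Robust Nonlinear Control* 31, 2021.

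[4] G.-B. Zhou, J. Wu, C.-L. Zhang, Z.-H. Zhou. Minimal gated unit for recurrent neural networks. *Int. J. Automation and Computing* 13, 2016.

[5] J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.

[6] S. Wang, Z. Li, Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. arXiv:2305.19190, 2023.

[7] Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, N. Cohen. Provable benefits of complex parameterizations for structured state space models. *NeurIPS*, 2024.

[8] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: a formal language perspective. *NeurIPS*, 2024.

[9] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

[10] G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, B. L. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.

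[11] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.

[12] M. Dudík, L. J. Schulman. Reconstruction from subsequences. *J. Combin. Theory Ser. A* 103, 2003.

[13] A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 1984.

[14] D. J. Kleitman. On a combinatorial conjecture of Erdős. *J. Combin. Theory* 1, 1966.

[15] R. M. Karp, M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.* 31, 1987.

[16] D. Kempa, T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.

[17] A. Burudgunte, P. Valiant, H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
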